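# An Asymptotically Tight Two-sided Tail Bound for Bounded Multiplicative Systems, and Sums That Are Never Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a multiplicative system $D_1,\dots,D_m$: each variable is bounded by $1$, and every product of distinct variables has mean zero. This hypothesis suffices for the Azuma–Hoeffding inequality. It is weaker than the martingale property, under which Kato obtained the tight two-sided tail bound at integer thresholds. We show that Kato's bound does not extend to it. A sum of martingale differences bounded by $1$ lies in $[-1,1]$ with positive probability. In contrast, for every large $m$ we construct a multiplicative system whose sum satisfies $|S_m|\ge\sqrt{m/5}$ almost surely. The largest possible almost sure lower bound is $(r_*+o(1))\sqrt m$, where $1/\sqrt5<r_*<1/2$. We also express the limit of the tight bound of $\mathbb P(|S_m|\ge r\sqrt m)$ as a maximum over mixtures of normal laws, and show that it exceeds the martingale limit for every $r>0$.

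## 1. Introduction and preliminary

The Azuma–Hoeffding inequality [1, 5] has been sharpened as far as possible in several cases. For martingales with jumps bounded by a single constant, Bentkus [2] found the tight one-sided bound at integer thresholds, and Dzindzalieta [3] found it at real thresholds. Kato [10] found the tight two-sided bound at integer thresholds. The values of these bounds cannot be improved, but one may hope to weaken their hypothesis, because Azuma's argument needs much less than a martingale. We show how the two-sided bound changes under Azuma's weaker hypothesis.

We call $D_1,\dots,D_m$ a *multiplicative system* if

$$|D_i|\le1\ \text{ a.s.},\qquad \mathbb E\prod_{i\in I}D_i=0\quad\text{for every nonempty }I\subset\{1,\dots,m\},\tag{1}$$

and we write $S_m=D_1+\dots+D_m$. Martingale differences bounded by $1$ satisfy (1). Since $e^{\xi D_i}\le\cosh\xi+D_i\sinh\xi$, condition (1) gives $\mathbb P(|S_m|\ge x)\le2e^{-x^2/2m}$. More generally, expectations of convex functions of $S_m$ are maximized by independent fair signs; see Karagulyan [8]. Thus convex functions of the sum do not distinguish the two classes.

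Kato's theorem says that, among martingales and for integer $x$, the probability $\mathbb P(|S_m|\ge x)$ is maximized by the simple random walk stopped at $\pm x$. When $x/\sqrt m\to r>0$, this maximum tends to

$$K(r):=2\sum_{w\ge0}(-1)^w\operatorname{erfc}\frac{(2w+1)r}{\sqrt2}=\mathbb P\Big(\max_{t\le1}|W_t|\ge r\Big)<1,$$

where $W$ is a Brownian motion. In fact no such martingale can leave $[-1,1]$ with certainty, because at each step it has a positive conditional probability of not moving away from the origin. We show that a multiplicative system can avoid an interval whose length is of order $\sqrt m$.

Several of our tools are borrowed. Rounding bounded variables to two-valued ones is a standard device (see, e.g., [14]), and the mixtures of subcubes that it produces appear in query complexity [7]. The product argument in section 3 is familiar from central limit theorems [13]. Kleptsyn and Kurtzmann [11] represent a normal law as a mixture of normal laws by stopping Brownian motion in bounded time, and they note that such stopping cannot create holes in the support. Our mixtures do have a hole. We create it by a discrete version of the moment method for null control of the heat equation [4], with a multiplier of Ingham's type [6]. Positivity constraints are known to force a positive minimal control time [12], and the bound $r_*<1/2$ is a fact of the same kind.

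Section 2 states the results and three lemmas, which are proved in sections 3–5. Section 6 compares our bound with $K(r)$, and section 7 concludes. Elementary and numerical estimates are collected in the appendices.

## 2. Main claim

Let $B(x,m)$ be the supremum of $\mathbb P(|S_m|\ge x)$ over multiplicative systems. Let $g(m)$ be the supremum of the numbers $x$ such that $|S_m|\ge x$ a.s. for some multiplicative system.

**Theorem 1.** *The limit $r_*=\lim_{m\to\infty}g(m)/\sqrt m$ exists, and*

$$\frac1{\sqrt5}<r_*<\frac12 .$$

*For each $r<r_*$ and all sufficiently large $m$, there is an exchangeable multiplicative system with values in $\{-1,0,1\}$ such that $|S_m|\ge r\sqrt m$ a.s.*

Appending zeros shows that $g$ is nondecreasing, so we obtain the following.

**Corollary 1.** *For all sufficiently large $x$, a multiplicative system with $\mathbb P(|S_m|\ge x)=1$ exists if $m\ge5x^2$, and does not exist if $m\le4x^2$.*

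Call a random pair $(S,V)\in\mathbb R\times[0,1]$ *admissible* if $S+\sqrt V Z'$ is standard normal, where $Z'$ is a standard normal variable independent of the pair. Equivalently, $\mathbb E\,e^{i\xi S-\xi^2V/2}=e^{-\xi^2/2}$ for all real $\xi$. Since $\mathbb ES^2\le1$, the admissible laws form a weakly compact set. Hence we can define

$$M(r):=\max\{\mathbb P(|S|\ge r):(S,V)\text{ is admissible}\},$$

and the set $\{r\ge0:M(r)=1\}$ is a closed interval.

**Theorem 2.** *For every $r>0$, we have $\lim_{m\to\infty}B(r\sqrt m,m)=M(r)$. This limit equals $1$ exactly when $r\le r_*$, and*

$$K(r)<M(r)\le K(r)+\operatorname{erfc}\frac{3r}{\sqrt2}.\tag{2}$$

All our examples are built in one way. Let

$$p_k(s):=4^{-k}\binom{2k}{k+s},\qquad s\in\mathbb Z .$$

This is the law of half the sum of $2k$ fair signs. It is also the law after $k$ steps of the *lazy walk*, whose steps $-1,0,1$ have probabilities $\frac14,\frac12,\frac14$. A *decomposition* of $p_n$ is a finitely supported probability measure $\mu$ on $\mathbb Z\times\mathbb Z_{\ge0}$ such that

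$$p_n=\sum_{s,k}\mu(s,k)\,p_k(\cdot-s).\tag{3}$$

Comparing supports shows that $|s|+k\le n$ whenever $\mu(s,k)>0$.

Given (3), draw $(s,k)$ from $\mu$. Let $(D_1,\dots,D_{2n})$ be a uniformly random arrangement of $n-k+s$ ones, $n-k-s$ minus ones and $2k$ zeros. Then $S_{2n}=2s$. Replace the zeros by independent fair signs, and call the resulting vector $\varepsilon$. It is exchangeable and half its sum has law $p_n$, so it is uniform on $\{\pm1\}^{2n}$. Therefore

$$\mathbb E\prod_{i\in I}D_i=\mathbb E\prod_{i\in I}\varepsilon_i=0\qquad(I\ne\emptyset),$$

and $D$ is a multiplicative system. For odd length, we insert one more zero at a uniformly random position.

For an integer $N\ge1$, let $\mathcal C_N$ be the cone of finite nonnegative combinations of the functions $p_k(\cdot-s)$ with $k\ge0$ and $|s|\ge N$. It is closed under convolution with $p_1$. It contains every nonnegative, finitely supported function that vanishes on $|s|<N$. If $p_n\in\mathcal C_N$, the construction gives $|S_{2n}|\ge2N$ a.s.

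For example, at $|s|=0,\dots,4$ the function $4^7p_7$ takes the values $3432,3003,2002,1001,364$. The function $4^3(p_3(\cdot-1)+p_3(\cdot+1))$ takes the values $30,26,16,6,1$ there and vanishes elsewhere. The first function minus $114.4$ times the second is nonnegative and vanishes at $0$. Hence $p_7\in\mathcal C_1$, and $|S_{14}|\ge2$ can hold a.s. Kato's bound for this event is $1-2^{-7}$.

The first lemma connects the finite problem with $M$.

**Lemma 1.** *Let $r>0$.*

1. $\limsup_m B(r\sqrt m,m)\le M(r)$.
2. *There are decompositions $\mu_m$ of $p_{\lfloor m/2\rfloor}$ with $\liminf_m\mu_m\{2|s|\ge r\sqrt m\}\ge M(r)$.*
3. $M(1/2)<1$.

The second lemma says that a small remainder inside $(-N,N)$ can be removed exactly, provided that enough mass flows into $\pm N$ from outside. In this lemma and its applications, the indices $i,j$ are positive odd integers, and

$$h:=2N^2,\qquad\lambda_j:=j^2\pi^2/8 .$$

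Note that $\sum_j1/\lambda_j=1$. For a function $f$ on $\mathbb Z$ with $f(\pm N)=0$, define its killed evolution by $f_0=f$, $f_{t+1}=p_1*f_t$ off $\pm N$, and $f_{t+1}(\pm N)=0$.

**Lemma 2.** *Fix $\tau,\Omega>0$, an odd integer $J\ge1$ and an integer $b>(J+5)/2$ such that*

$$\sqrt{12}\,\Big(\frac b\Omega+\sum_{j>J}\frac1{\lambda_j}\Big)<\tau,\tag{4}$$

*and put*

$$\Gamma_j:=\frac{e^{-\lambda_j\tau/2}}{\pi\lambda_j}\int_0^\infty\frac{\omega}{(1+\omega^2/\Omega^2)^{b/2}}\prod_{i\le J,\ i\ne j}\Big(1+\frac\omega{\lambda_i}\Big)\,d\omega .$$

*For each large $N$, let $f=f^{(N)}$ be even, finitely supported, zero at $\pm N$, and nonnegative on $|s|>N$. Assume that $\sum_{|s|<N}|f(s)|$ is bounded in $N$. Put $n=\lfloor\tau h\rfloor$ and*

$$a_j:=\sum_{|s|<N}f(s)\cos\frac{j\pi s}{2N},\qquad\alpha_j:=\limsup_{N\to\infty}|a_j| .$$

*If*

$$\liminf_{N\to\infty}\ N^2\min_{0\le t\le n}\Big[f_t(N+1)+\min\{f_t(N-1),0\}\Big]>4\sqrt{\frac{2\tau}\pi}\sum_j\alpha_j\Gamma_j,\tag{5}$$

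*then $p_n*f\in\mathcal C_N$ for all large $N$.*

The third lemma consists of two applications of the second.

**Lemma 3.** *Suppose that either $T=4.99$, or $T>r^{-2}$ for some $r>0$ with $M(r)=1$. Then $p_n\in\mathcal C_N$ for all large $N$ and all $n\ge2TN^2$.*

We now derive the theorems. Parts 1 and 2 of lemma 1 give $B(r\sqrt m,m)\to M(r)$. Define $r_*:=\max\{r:M(r)=1\}$, so that $r_*<1/2$ by part 3.

Let $T$ be as in lemma 3, and let $0<r<T^{-1/2}$. For large $m$, the integers $N=\lceil r\sqrt m/2\rceil$ and $n=\lfloor m/2\rfloor$ satisfy $n\ge2TN^2$. We therefore get an exchangeable $\{-1,0,1\}$-valued system with $|S_m|\ge r\sqrt m$ a.s. Taking $T=4.99$ shows that $r_*\ge4.99^{-1/2}$. Taking $T$ slightly larger than $r_*^{-2}$ gives such systems for any $r<r_*$.

If $r>r_*$, then $B(r\sqrt m,m)<1$ for large $m$, so $g(m)\le r\sqrt m$. This proves both theorems except for (2), which is proved in section 6.

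## 3. Proof of lemma 1

Let $\varphi_v$ be the centered normal density of variance $v$, and let $\varphi=\varphi_1$.

1) For fixed real $\xi$, uniformly in $|D|\le1$,

$$\cos\frac\xi{\sqrt m}+iD\sin\frac\xi{\sqrt m}=\exp\Big(\frac{i\xi D}{\sqrt m}-\frac{\xi^2(1-D^2)}{2m}\Big)+O(m^{-3/2}).$$

The left side and the exponential both have modulus at most $1$. Multiply over $D=D_1,\dots,D_m$, take expectations and use (1). With $V_m=1-\frac1m\sum_lD_l^2$, we get

$$\cos^m\frac\xi{\sqrt m}=\mathbb E\exp\Big(\frac{i\xi S_m}{\sqrt m}-\frac{\xi^2V_m}2\Big)+O(m^{-1/2}).$$

Since $\mathbb ES_m^2\le m$, the pairs $(S_m/\sqrt m,V_m)$ are tight for any sequence of systems. By the last relation, every limit law is admissible. The set $\{|S|\ge r\}$ is closed, so the portmanteau theorem gives the claim.

2) Let $(S,V)$ attain $M(r)$, and put $Z=S+\sqrt VZ'$. From $\mathbb Ee^{\xi Z}=e^{\xi^2/2}$ we get $\mathbb E[e^{\xi S};V=1]\le1$ for all real $\xi$. Hence $S=0$ a.s. on $\{V=1\}$.

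For small $\eta>0$, consider the event $E=\{r\le|S|\le1/\eta,\ \eta\le V\le1-\eta\}$. Put $n=\lfloor m/2\rfloor$ and

$$s=\operatorname{sgn}(S)\big\lceil|S|\sqrt m/2\big\rceil,\qquad k=\lfloor Vn\rfloor,\qquad\tilde p(y)=(1-\eta)\,\mathbb E[p_k(y-s);E].$$

Admissibility gives $\mathbb E[\varphi_V(z-S);E]\le\varphi(z)$ for all $z$. The uniform convergence of ratios in Appendix A.1 then gives $\tilde p\le p_n$ for large $m$. Writing $p_n-\tilde p$ as a combination of the point masses $p_0(\cdot-y)$, we obtain a decomposition of $p_n$. Its mass on $\{2|s|<r\sqrt m\}$ is

$$\sum_{2|y|<r\sqrt m}(p_n-\tilde p)(y)\ \longrightarrow\ \mathbb P(|Z|<r)-(1-\eta)\,\mathbb P(\{|Z|<r\}\cap E).$$

Since $Z=S$ on $\{V=0\}$, the right side tends to $\mathbb P(|Z|<r,|S|<r)\le1-M(r)$ as $\eta\to0$. We let $\eta\to0$ sufficiently slowly with $m$.

3) Suppose that $|S|\ge\frac12$ a.s. for an admissible pair. For $|z|\le\frac14$ we have $\varphi(z)=\mathbb E[\varphi_V(z-S);V>0]$. The integrand and its first two derivatives in $z$ are uniformly bounded there, so we may differentiate twice:

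$$0=\varphi''(0)+\varphi(0)=\mathbb E\Big[\frac{\varphi_V(S)}{V^2}\Big(S^2-\frac14+\big(V-\tfrac12\big)^2\Big);V>0\Big].$$

Thus $V=|S|=\frac12$ a.s. on $\{V>0\}$. It follows that $e^{z^2/2}$ is a linear combination of $e^z$ and $e^{-z}$ near $0$, and hence everywhere. This is impossible. ∎

## 4. Proof of lemma 2

We replace the zero values at $\pm N$ by small values $u_t$, chosen so that nothing remains inside at time $n$. We then check that neither the mass removed at $\pm N$ nor the mass left outside becomes negative. In this section $i,j<2N$.

**1) Definition of the boundary values.** Put $\theta_j=j\pi/2N$, $q_j=\cos^2(\theta_j/2)$ and $\sigma_j=\sin(j\pi/2)=\pm1$. Let $C$ be the polynomial of degree $N$ with $C(\cos^2(\theta/2))=\cos N\theta$. Then

$$C(w)=\prod_j\frac{w-q_j}{1-q_j},\qquad C'(q_j)=\frac{2N\sigma_j}{\sin\theta_j},\qquad\sum_j\frac1{1-q_j}=C'(1)=h.\tag{6}$$

Also $h(1-q_j)\ge j^2/2$, and $h(1-q_j)\to\lambda_j$ for each fixed $j$.

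Let $Q_l(w)=(1+w+\dots+w^{l-1})/l$, and define

$$l_0=\Big\lfloor\frac{\sqrt{12}\,h}\Omega\Big\rfloor,\qquad l_j=\Big\lceil\frac{\sqrt{12}}{1-q_j}\Big\rceil,\qquad A(w)=Q_{l_0}(w)^b\prod_{j>J}Q_{l_j}(w).$$

The last identity in (6) gives $h^{-1}\sum_{j>J}(1-q_j)^{-1}\to\sum_{j>J}1/\lambda_j$, where the limiting sum is over all odd $j>J$. So (4) implies $\deg A+N\le n-1$ for large $N$. We can therefore define $u_1,\dots,u_{n-1}$ by

$$U(w)=\sum_{t=1}^{n-1}u_tw^{n-1-t}:=-\frac1N\sum_ja_jq_j^n\,\frac{A(w)}{A(q_j)}\,\frac{C(w)}{w-q_j}.\tag{7}$$

We set $u_t=0$ for all other integers $t$.

**2) Size of the boundary values.** Let $\Delta=\max_t|u_t-u_{t-1}|$. We claim that

$$\limsup_{N\to\infty}Nh\Delta\le\sum_j\alpha_j\Gamma_j.\tag{8}$$

For $|w|=1$, put $d=|1-w|$. Then

$$\Big|\frac{w-q_i}{1-q_i}\Big|^2=1+\frac{q_id^2}{(1-q_i)^2},\qquad|Q_l(w)|^2\le\Big(1+\frac{(l^2-1)d^2}{12}\Big)^{-1}.$$

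The inequality is proved in Appendix A.3. Since $(l_i^2-1)/12\ge q_i/(1-q_i)^2$, the product of $Q_{l_i}$ and the $i$-th factor of $C$ has modulus at most $1$. The arithmetic–geometric mean inequality gives $Q_l(q)\ge q^{(l-1)/2}$, so $A(q_j)\ge q_j^{n/2}$. Consequently,

$$|(1-w)U(w)|\le\frac1N\sum_j\frac{|a_j|\,q_j^{n/2}}{1-q_j}\;d\,\Big(1+\frac{(l_0^2-1)d^2}{12}\Big)^{-b/2}\prod_{i\le J,\ i\ne j}\Big(1+\frac d{1-q_i}\Big).$$

The coefficients of $(1-w)U(w)$ are the differences $u_t-u_{t+1}$. Thus $\Delta$ is at most the average of the right side over $0\le\arg w\le\pi$.

Substitute $\arg w=\omega/h$. Then $2\omega/\pi\le hd\le\omega$, and as $N\to\infty$,

$$hd\to\omega,\qquad\frac{l_0^2-1}{12h^2}\to\Omega^{-2},\qquad q_j^{n/2}\to e^{-\lambda_j\tau/2}.$$

After multiplication by $Nh$, the $j$-th integrand is at most a constant times $j^{-2}(1+\omega)^{(J+3)/2-b}$. This bound is summable in $j$ and integrable in $\omega$. The reverse Fatou lemma gives (8).

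Put $L=2\Delta\sqrt{n/\pi}$. By (8), $\limsup4N^2L$ is at most the right side of (5). Hence, for large $N$,

$$f_t(N+1)+\min\{f_t(N-1),0\}\ge4L\qquad(0\le t\le n).\tag{9}$$

**3) The decomposition.** Let $\rho_0=f$. For $t\ge1$, let $\rho_t=p_1*\rho_{t-1}$ off $\pm N$, and let $\rho_t(\pm N)=u_t$. The mass removed at each of $\pm N$ at time $t$ is $\nu_t=(p_1*\rho_{t-1})(N)-u_t$. By induction,

$$p_n*f=\rho_n+\sum_{t=1}^n\nu_t\big(p_{n-t}(\cdot-N)+p_{n-t}(\cdot+N)\big).$$

It remains to show that $\rho_n=0$ on $|s|\le N$, that all $\nu_t\ge0$, and that $\rho_n\ge0$ on $|s|>N$.

**4) The interior vanishes.** Let $a_j(t)=\sum_{|s|<N}\rho_t(s)\cos\theta_js$. The function $\cos\theta_js$ is an eigenfunction of convolution with $p_1$, with eigenvalue $q_j$. It vanishes at $\pm N$ and equals $\sigma_j\sin\theta_j$ at $\pm(N-1)$. Hence

$$a_j(t+1)=q_ja_j(t)+\tfrac12\sigma_j\sin\theta_j\;u_t .$$

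By (6) and (7),

$$a_j(n)=q_j^na_j+\tfrac12\sigma_j\sin\theta_j\;U(q_j)=0 .$$

These $N$ cosines form a basis of the even functions on $|s|<N$. Since also $u_n=0$, we get $\rho_n=0$ on $|s|\le N$.

**5) The removed masses are nonnegative.** For the lazy walk started at $s$, let $H$ be the first time $\ge0$ at which it is at $\pm N$. Let $H^+$ be the first such time $\ge1$. The recursion for $\rho$ gives

$$\rho_t(s)=f_t(s)+\mathbb E_s\,u_{t-H},\tag{10}$$

and therefore

$$\nu_t=\tfrac14\big(f_{t-1}(N+1)+f_{t-1}(N-1)\big)+\mathbb E_N[u_{t-H^+}-u_t].$$

The sequence $u$ vanishes at nonpositive times, so $|u_{t-H^+}-u_t|\le\Delta\min(H^+,n)$ for $t\le n$. By Appendix A.2,

$$\mathbb E_N\min(H^+,n)\le\sum_{k<n}p_k(0)\le2\sqrt{n/\pi}.$$

The second term of $\nu_t$ is thus at least $-L$, and (9) gives $\nu_t\ge0$.

**6) The exterior is nonnegative.** Let $\kappa_t(a,y)$, for $a,y\ge1$, be the $t$-step kernel of the lazy walk killed at $0$. Put $\gamma_t(y)=\kappa_t(1,y)/\kappa_t(1,1)$. Appendix A.2 shows that

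$$\kappa_t(a,y)\ge\gamma_t(y)\,\kappa_t(a,1),\qquad\gamma_k(y)\le\gamma_t(y)\ \ (k\le t),\qquad\kappa_{k-1}(a,1)=\frac{4a}k\,p_k(a).\tag{11}$$

Since $f\ge0$ outside $[-N,N]$, the first relation gives $f_n(N+y)\ge\gamma_n(y)f_n(N+1)$.

We also have $\mathbb P_{N+y}(H=k)=\frac14\kappa_{k-1}(1,y)$, and $|u_{n-k}|\le k\Delta$ because $u_n=0$. The other two relations give

$$|\mathbb E_{N+y}\,u_{n-H}|\le\gamma_n(y)\,\frac\Delta4\sum_{k=1}^{n-1}k\,\kappa_{k-1}(1,1)=\gamma_n(y)\,\Delta\sum_{k=1}^{n-1}p_k(1)\le\gamma_n(y)L .$$

Now (9) and (10) give $\rho_n(N+y)\ge\gamma_n(y)\,(f_n(N+1)-L)\ge0$. ∎

## 5. Proof of lemma 3

Since $\mathcal C_N$ is closed under convolution with $p_1$, it suffices to find one index $n'\le Th$ with $p_{n'}\in\mathcal C_N$.

**1) The case $T=4.99$.** The equality case in lemma 1(3) suggests that we first subtract from $p_{4h}$ two copies of $p_{2h}$, centered at $\pm N$. For $|s|\le4h$, let $R_N(s)$ be the ratio $(p_{2h}(s-N)+p_{2h}(s+N))/p_{4h}(s)$, divided by its value at $0$. By Appendix A.1, $R_N(s)-R(s/N)\to0$ uniformly, where

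$$R(z)=e^{-z^2/8}\cosh(z/2).$$

Define

$$\tilde f(s)=\frac{p_{4h}(s)}{N\,p_{4h}(0)}\big(1-c_NR_N(s)\big),$$

with $\tilde f=0$ for $|s|>4h$. Here $c_N>0$ is chosen so that $\sum_{|s|<N}\tilde f(s)\cos(\pi s/2N)=0$.

By the local limit theorem, $c_N\to c$, and $N\tilde f(s)-F(s/N)\to0$ uniformly on $|s|\le4N$. The constant $c$ and the function $F$ are determined by

$$F(z)=e^{-z^2/8}\big(1-cR(z)\big),\qquad\int_0^1F(z)\cos\frac{\pi z}2\,dz=0 .$$

Appendix B.1 shows that

$$\sup_{|z|\ge1}cR(z)<1,\qquad\int_{-1}^1|F(z)|\,dz<0.0035,\tag{12}$$

$$F(z)>-0.0012\cos\frac{\pi z}2\quad(|z|\le1),\qquad F(1+y)>0.0185\sin\frac{\pi y}3\quad(0\le y\le3).\tag{13}$$

By (12), $\tilde f\ge0$ on $|s|\ge N$ for large $N$. Let $f$ be $\tilde f$ with its values at $\pm N$ replaced by zero. Then

$$p_{4h}-N\,p_{4h}(0)f\in\mathcal C_N.\tag{14}$$

We apply lemma 2 with $\tau=0.99$, $J=3$, $b=5$ and $\Omega=27$. Appendix B.2 verifies (4) and shows that $\sum_{j\ge3}\Gamma_j<0.66$. We have $\alpha_1=0$ by the choice of $c_N$, and $\alpha_j\le0.0035$ by (12). So the right side of (5) is less than

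$$3.2\times0.0035\times0.66<0.0074 .$$

The inequalities (13) are strict on compact intervals, so they pass to $N\tilde f$ for large $N$. Comparison with the sine and cosine eigenfunctions gives, by induction on $t$,

$$f_t(s)\ge-\frac{0.0012}N\cos\frac{\pi s}{2N}\qquad(|s|\le N),$$

$$f_t(N+y)\ge\frac{0.0185}N\cos^{2t}\Big(\frac\pi{6N}\Big)\sin\frac{\pi y}{3N}\qquad(0\le y\le3N).$$

At $y=3N$ the induction uses only $f_t(4N)\ge0$. The left side of (5) is therefore at least

$$0.0185\cdot\frac\pi3\,e^{-0.99\pi^2/18}-0.0012\cdot\frac\pi2>0.0093 .$$

Hence lemma 2 applies, and (14) gives $p_{4h+\lfloor0.99h\rfloor}\in\mathcal C_N$.

**2) The case $T>r^{-2}$ with $M(r)=1$.** Choose $\delta>0$ with $(1+\delta)^2r^{-2}+2\delta<T$. Put

$$n_0=\lceil(1+\delta)^2r^{-2}h\rceil,\qquad n=\lfloor\delta h\rfloor .$$

Lemma 1(2) with $m=2n_0$ gives decompositions $\mu$ of $p_{n_0}$ with $\mu\{|s|<(1+\delta)N\}\to0$. We may take them symmetric in $s$. Comparing second moments in (3) gives $\sum s^2\mu(s,k)\le n_0/2$. So there is a constant $c_1$ such that, for large $N$,

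$$\mu\{(1+\delta)N\le s\le c_1N\}\ge\tfrac14.\tag{15}$$

Draw $(s,k)$ from $\mu$ and run the lazy walk from $s$ for $k+n$ steps. Its endpoint has law $p_{n_0+n}$. Let $f(y)$ be the probability that it ends at $y$ and is never at $\pm N$. The strong Markov property gives $p_{n_0+n}-f\in\mathcal C_N$.

The function $f$ is even and nonnegative. Its mass inside $(-N,N)$ tends to zero, so every $\alpha_j$ is zero. For $0\le t\le n$,

$$f_t(N+1)=\sum_{s>N,\ k}\mu(s,k)\,\kappa_{k+n+t}(s-N,1).$$

Here $n\le k+n+t\le n_0+2n$, and both ends are of order $N^2$. On the set in (15), $s-N$ lies between $\delta N$ and $c_1N$. The last formula in (11) and the local limit theorem give $f_t(N+1)\ge c_2N^{-2}$, with $c_2>0$ independent of $t$ and of large $N$.

Take $\tau=\delta$, and choose first $J$, then $b$, then $\Omega$ so that the conditions on these parameters in lemma 2 hold. The right side of (5) is zero and the left side is positive. Hence $p_{n_0+2n}\in\mathcal C_N$. Finally, $n_0+2n\le Th$ for large $N$. ∎

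## 6. Asymptotics

We compare $M(r)$ with the martingale limit $K(r)$ and prove (2).

For one-sided tails there is no difference in the limit. For an admissible pair, the symmetry of $Z'$ gives $\mathbb P(S\ge r)\le2\,\mathbb P(S+\sqrt VZ'\ge r)=\operatorname{erfc}(r/\sqrt2)$, which is the one-sided martingale limit in [10]. Median arguments of this kind are known; compare [14].

For the upper bound in (2), let $\chi(z)$ equal $0$ for $|z|<r$, $2$ for $r\le|z|\le3r$, and $1$ for $|z|>3r$. By reflection at $r$, a normal law with mean at least $r$ gives at least as much mass to $[r,3r]$ as to $(-r,r)$. So $\chi$ has expectation at least $1$ under every normal law, possibly degenerate, whose mean lies outside $(-r,r)$. Hence

$$M(r)\le\int\chi\varphi=2\operatorname{erfc}\frac r{\sqrt2}-\operatorname{erfc}\frac{3r}{\sqrt2}\le K(r)+\operatorname{erfc}\frac{3r}{\sqrt2}.$$

For the strict lower bound, stop Brownian motion at $\pm r$. The strong Markov property gives

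$$\varphi(z)=\int_0^1\big(\varphi_v(z-r)+\varphi_v(z+r)\big)\zeta(v)\,dv+k(z).\tag{16}$$

Here $\zeta(v)$ is half the density of the exit time at $1-v$, and it is continuous and positive on $(0,1)$. The function $k$ is the density of the killed motion at time $1$. It is continuous, positive on $(-r,r)$ and zero elsewhere, and its integral is $1-K(r)$.

We perturb (16). Let $\eta\ge0$ be a nonzero smooth function with compact support in $(1,2)$, and put $\beta(y)=\int e^{-ay^2}\eta(a)\,da$. Choose $\Lambda$ with $(\Lambda-1)\beta(4r)>\beta(0)$. For an integer $l\ge1$, define

$$\psi(y)=\beta(y)\Big(\Lambda\Big(\frac y{2r}\Big)^{2l}-1\Big),\qquad\Psi(z)=\psi(z-r)+\psi(z+r).$$

These functions have three properties.

1) Integration by parts gives $y^{2l}\beta(y)=\int e^{-ay^2}\eta^{(l)}(a)\,da$. With $v=1/2a$, we obtain $\psi=\int\varphi_v\,\zeta_1(v)\,dv$ for a continuous real function $\zeta_1$ supported in $[\frac14,\frac12]$.

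2) We have $\Psi(z)>0$ for $|z|\ge r$. Indeed, $\psi>0$ on $[2r,\infty)$, and for $0\le y\le2r$,

$$\psi(y+2r)\ge(\Lambda-1)\beta(4r)>\beta(0)\ge-\psi(y).$$

3) As $l\to\infty$, we have $\int_{-r}^r\Psi=2\int_0^{2r}\psi\to-2\int_0^{2r}\beta$. We fix $l$ so that $\int_{-r}^r\Psi<0$.

By the first property, (16) remains true with $\zeta-\epsilon\zeta_1$ in place of $\zeta$ and $k+\epsilon\Psi$ in place of $k$. Both functions are nonnegative for small $\epsilon>0$. For the second one, we use that $\Psi$ is positive outside a compact subset of $(-r,r)$.

The new identity defines an admissible pair, in which the term $k+\epsilon\Psi$ corresponds to $V=0$. For this pair,

$$\mathbb P(|S|<r)=1-K(r)+\epsilon\int_{-r}^r\Psi<1-K(r).$$

This proves (2). ∎

The difference $M-K$ is small in absolute terms. Its effect is on the probability of a small sum. At $r=1/\sqrt5$, every martingale has $\mathbb P(|S_m|<r\sqrt m)\ge1-K(r)-o(1)$, where $1-K(r)\approx0.0027$. For a multiplicative system this probability can be exactly zero.

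## 7. Conclusion

Under Azuma's multiplicative hypothesis, Kato's two-sided bound fails at every fixed positive multiple of $\sqrt m$, for large $m$. The correct limit is $M(r)$. For $r<r_*$ no bound below $1$ holds, even for exchangeable systems with three values. We have characterized $r_*$ by mixtures of normal laws and placed it between $0.447$ and $0.5$. We have not found a closed form for $r_*$, or for $M(r)$ when $r>r_*$.

## Appendix A. Properties of $p_k$, $\kappa_t$ and $Q_l$

### A.1 Uniform convergence of ratios

Suppose that $n\to\infty$, $k/n\to v\in(0,1)$ and $s/\sqrt{n/2}\to\sigma\in\mathbb R$. Then $|s|+k\le n$ eventually. With $z=y/\sqrt{n/2}$, we claim that

$$\sup_{|y|\le n}\Big|\frac{p_k(y-s)}{p_n(y)}-\frac{\varphi_v(z-\sigma)}{\varphi(z)}\Big|\to0 .$$

The local limit theorem gives this for bounded $z$. On its support, the first ratio is a constant times

$$\frac{(n+y)!}{(k+y-s)!}\cdot\frac{(n-y)!}{(k-y+s)!}.$$

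This is a product of positive affine functions of $y$, so it is log-concave and hence unimodal. The second ratio is a multiple of a normal density, because $v<1$. Unimodality now makes both ratios uniformly small for large $|z|$, which proves the claim. By passing to subsequences, the convergence is also uniform when $(\sigma,v)$ ranges over a compact subset of $\mathbb R\times(0,1)$.

### A.2 The killed walk

The probability that a simple random walk does not return to its start within $2k$ steps is $p_k(0)$, a classical identity. The same is therefore true of the lazy walk within $k$ steps, so $\mathbb P_N(H^+>k)\le p_k(0)$. By induction and Wallis' inequality,

$$\sum_{k<n}p_k(0)=2n\,p_n(0)\le2\sqrt{n/\pi}.$$

Reflection gives $\kappa_t(a,y)=p_t(y-a)-p_t(y+a)$, which is symmetric in $a$ and $y$. The last formula in (11) follows by substituting the binomial coefficients.

The matrix $\kappa_1$ is tridiagonal with entries $\frac14,\frac12,\frac14$, so all its $2\times2$ minors are nonnegative. By the Cauchy–Binet formula, the same holds for $\kappa_t$; this is the total positivity of Karlin and McGregor [9]. The minor with rows $1,a$ and columns $1,y$ gives the first relation in (11). The second follows from

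$$\kappa_t(1,y)=\sum_a\kappa_{t-k}(1,a)\,\kappa_k(a,y)\ge\gamma_k(y)\,\kappa_t(1,1).$$

### A.3 An upper bound of $|Q_l|$

Let $w=e^{2i\phi}$ with $0<\phi\le\pi/2$. Then $|1-w|=2\sin\phi$ and $|Q_l(w)|=|\sin l\phi|/(l\sin\phi)$. The bound used in section 4 is trivial when $\sin l\phi=0$. Otherwise it is equivalent to

$$l^2\csc^2l\phi\ge\csc^2\phi+\frac{l^2-1}3 .$$

For $\phi<\pi/l$, use the identity $l^2\csc^2l\phi=\sum_{k=0}^{l-1}\csc^2(\phi+k\pi/l)$. The sum over $k\ge1$ is even and convex on $|\phi|<\pi/l$, and it equals $(l^2-1)/3$ at $0$. For $\phi\ge\pi/l$, we have $\sin\phi\ge2/l$, so the right side is at most $l^2/4+l^2/3<l^2$.

## Appendix B. Properties of $F$ and $\Gamma_j$

### B.1 Bounds on $F$

The function $R$ decreases on $[0,\infty)$, because $\tanh y\le y$. Moreover,

$$e^{-z^2/8}\,\frac{z^4}{192}\le1-R(z)\le\frac{z^4}{192}.\tag{17}$$

The first inequality holds because the Taylor series of $e^{z^2/8}-\cosh(z/2)$ has nonnegative coefficients and begins with $z^4/192$. The second follows from $\log\cosh y\ge y^2/2-y^4/12$.

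The number $1-1/c$ is the average of $1-R$ on $[0,1]$ with the decreasing weight $e^{-z^2/8}\cos(\pi z/2)$. By (17) and Chebyshev's integral inequality, it lies in $[0,1/960]$. Thus $0\le c-1\le1/959$.

1) Let $|z|\le1$. Since $1-cR=(1-R)-(c-1)R$ and $1/959<0.7^4/192$, we have $|F(z)|\le\max(z^4,0.7^4)/192$. Hence

$$\int_{-1}^1|F|\le\frac2{192}\Big(0.7^5+\frac{1-0.7^5}5\Big)<0.0035 .$$

Next, $e^{-1/8}/192>1/218$, $c-1<0.00105$ and $\cos(\pi z/2)\ge1-1.25z^2$. Therefore

$$1-cR(z)+0.0012\cos\frac{\pi z}2\ge\frac{z^4}{218}-0.0015z^2+0.00015>0,$$

since the quadratic in $z^2$ has negative discriminant. Multiplying $1-cR$ by $e^{-z^2/8}\in(0,1]$ preserves a strict nonpositive lower bound. This gives the first part of (13).

2) Let $z\ge1$. Then $1-R(z)\ge1-R(1)>1/218$, so

$$1-cR(z)\ge\Big(1-\frac{218}{959}\Big)(1-R(z))>0.77\,(1-R(z)).$$

This proves the first part of (12). With (17), it also gives $F(z)>z^4e^{-z^2/4}/250$.

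On $[1,2]$, we have $z^3\ge\frac{27}4(z-1)$, and log-concavity gives $ze^{-z^2/4}\ge2/e>0.735$. Hence

$$F(1+y)>0.0198\,y\ge0.0185\sin\frac{\pi y}3\qquad(0\le y\le1).$$

On $[2,4]$, log-concavity gives $z^4e^{-z^2/4}\ge256e^{-4}>4.68$, so $F(z)>0.0187$. This proves the second part of (13).

### B.2 Values of $\Gamma_j$

Let $\tau=0.99$, $J=3$, $b=5$ and $\Omega=27$. The left side of (4) is

$$\sqrt{12}\Big(\frac5{27}+1-\frac8{\pi^2}-\frac8{9\pi^2}\Big)<0.986 .$$

The integrals $\int_0^\infty x^k(1+x^2)^{-5/2}dx$ equal $\frac13,\frac13,\frac23$ for $k=1,2,3$. Therefore

$$\Gamma_3=\frac{e^{-0.495\lambda_3}}{\pi\lambda_3}\Big(\frac{\Omega^2}3+\frac{\Omega^3}{3\lambda_1}\Big)<\frac{0.00411\times5562}{34.88}<0.656 .$$

For $j\ge5$, the integral in the definition of $\Gamma_j$ equals

$$\frac{\Omega^2}3+\frac{\Omega^3}3\Big(\frac1{\lambda_1}+\frac1{\lambda_3}\Big)+\frac{2\Omega^4}{3\lambda_1\lambda_3}<33000 .$$

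Since $e^{-0.495\lambda_5}<2.4\times10^{-7}$ and $\sum_{j\ge5}1/\lambda_j<0.1$, we get $\sum_{j\ge5}\Gamma_j<0.001$. Hence $\sum_{j\ge3}\Gamma_j<0.66$.
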